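\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,lined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\wdeg}{wdeg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}

\title[One new variable suffices]{One new variable suffices for reducing algebraic programs to polynomial programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An algebraic program is an optimization problem whose objective and constraints are radical expressions. Maaz and Strzebo\'nski reduce such a program to a family of polynomial programs with one new variable for each expression. Their reduction holds away from the zeros of certain resultants, and it requires the connected components of the remaining set. We show that every algebraic program is equivalent to a single polynomial program with one new variable in total. The two feasible sets are in bijection, with no exceptional points. The new program is given by an explicit formula, and its degree and circuit size depend polynomially on the product of the indices of the radicals. It has one additional equation and one additional inequality for each even radical, and this number of inequalities is optimal in the worst case. The existence statement extends to all semialgebraic programs. For compact feasible sets we also determine when compactness can be preserved: one new variable gives either compactness or bijectivity, two give both, and two are necessary for both in every dimension above one.
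\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the \emph{algebraic program}
\begin{equation}\label{eq:program}
\min f(x) \qquad \text{s.t.} \qquad g_1(x) \bowtie_1 0,\ \ldots,\ g_m(x) \bowtie_m 0,
\end{equation}
in the variables $x \in \R^n$, with each $\bowtie_l$ one of $=,>,\geq,<,\leq$. The functions $f,g_1,\dots,g_m$ are \emph{radical expressions}: they are built from polynomials in $\Q[x]$ by the four arithmetic operations and by extracting roots. An odd root is the real root, and an even root is the non-negative root of a non-negative number. The feasible set $D$ consists of the points where all the expressions are defined and all the constraints hold. We write $k$ for the number of distinct radicals in the program, $r_1,\dots,r_k$ for their indices, and $d=r_1\cdots r_k$.

The cost of algorithms for polynomial programs grows quickly with the number of variables. We therefore ask how many variables must be added to make \eqref{eq:program} polynomial. Call a set \emph{basic} if it is defined by a finite conjunction of polynomial equations and strict or non-strict polynomial inequalities.

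\begin{definition}\label{def:reformulation}
A \emph{reformulation} of $(D,f)$ with $\ell$ new variables is a basic set $S\subset\R^{n}\times\R^{\ell}$ and a polynomial $P$ such that the projection of $S$ to $\R^n$ is $D$, and $P(x,t)=f(x)$ for all $(x,t)\in S$. It is \emph{bijective} if the projection $S\to D$ is one-to-one, and \emph{compact} if $S$ is compact.
\end{definition}

Minimizing $P$ over $S$ is then a polynomial program with the same optimal value as \eqref{eq:program}, and its minimizers project onto those of \eqref{eq:program}.

\subsection{Related Literature}

The standard reformulation names each radical by a new variable. \citet{lasserre2010} study liftings of this kind and extend sum-of-squares programming to them. The number of new variables grows with the number of operations in the program.

The closest work to ours is that of \citet{maaz2025}, who use one variable $z$ for a whole radical expression. They compute a polynomial $p(z,x)$ of which the expression is a root, and consider the set $A$ where the resultants of $p$ with its $z$-derivatives are all nonzero. Their main result, Theorem 3 of their paper, says that over each connected component of $A$ every real root is singled out by the signs of these derivatives. Thus a program with several expressions still needs several variables, and it splits into child problems indexed by components that have to be computed. Points outside $A$ are lost, so $A\cap D$ is required to be dense in $D$. For $\sqrt{x_1}+\sqrt{x_2}$, the constraint $x_1=x_2$ already makes $A\cap D$ empty.

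In real algebraic geometry, \citet{motzkin1970} proved that every semialgebraic subset of $\R^n$ is the projection of an algebraic subset of $\R^{n+1}$. Versions with an irreducible algebraic set are due to \citet{andradas1984} and \citet{pecker1990,pecker1992}. These results concern sets, and do not make an objective polynomial. Applied to the graph of $f$, after quantifier elimination, Motzkin's theorem gives a reformulation with two new variables, which need not be bijective. This is the smallest general bound that we know of in earlier work.

Our main tool is a variant of the rational univariate representation of \citet{rouillier1999}. This writes the solutions of a zero-dimensional system as rational functions of a separating linear form. We take from it the use of traces and of a short list of candidate forms. For systems with parameters, representations valid at generic parameter values are given by \citet{schost2003} and \citet{corniquel2026}. \citet{wang2024} treat special values too, by partitioning the parameter space and giving a representation on each part. The new step here is to merge such a family of rational representations into one polynomial representation. It uses the classical trick of Rabinowitsch, which turns $\Delta\neq0$ into $1-\Delta t=0$. Our lower bounds adapt the standard obstructions to being a basic set, in particular Br\"ocker's fans; see \citet{abr1996}.

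\subsection{Outline of the Idea}

Two square roots are enough to show the mechanism.

\begin{example}\label{ex:intro}
Suppose that $\sqrt{x_1}$ and $\sqrt{x_2}$ occur in different constraints. Both are rational functions of $x$ and $z=\sqrt{x_1}+\sqrt{x_2}$, because $\sqrt{x_1}-\sqrt{x_2}=(x_1-x_2)/z$. To remove the denominator, use $t=1/z$ in place of $z$. Define polynomials $F,U,V$ by
\begin{gather*}
F=1-2(x_1+x_2)t^2+(x_1-x_2)^2t^4,\\
U+V=2(x_1+x_2)t-(x_1-x_2)^2t^3,\qquad U-V=(x_1-x_2)t .
\end{gather*}
If $F=0$, then $t(U+V)=1$, and it follows that $U^2=x_1$ and $V^2=x_2$. The conditions $F=0$, $U\geq0$, $V\geq0$ describe the graph of $1/z$ over the closed quadrant without the origin. Over the origin $F$ is the constant $1$, so we are free to put any point we like there. The system
\[
(x_1^2+x_2^2+t^2)\,F=0,\qquad U\geq0,\qquad V\geq0
\]
has exactly one solution over each point of the closed quadrant and no others. At that solution $U=\sqrt{x_1}$ and $V=\sqrt{x_2}$.
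\end{example}

In general we take two steps.
\begin{enumerate}
\item We rescale a linear combination of the radicals so that it goes to infinity wherever it fails to determine them. This clears all denominators, and its equation becomes $1=0$ over the bad points.
\item We cover the bad points by further linear combinations. An equation that reads $1=0$ has no effect as a factor of a product, so the pieces can be joined by multiplication.
\end{enumerate}

\subsubsection{Analogies with Algebraic Numbers}

A real algebraic number can be specified by a polynomial and the signs of its derivatives \citep{coste1988}, and the theorem of Maaz and Strzebo\'nski carries this encoding over to functions. Our model is instead the primitive element theorem, by which finitely many algebraic numbers are polynomials in a single one. We prove that finitely many semialgebraic functions are polynomials in $x$ and a single function, at every point of their domain, and that this function can be chosen to have a basic graph.

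\subsubsection{Our Contributions}

Our main result, Theorem \ref{thm:main}, gives every algebraic program a bijective reformulation with one new variable. There are no child problems and no density hypothesis, and the construction uses neither connected components nor quantifier elimination. The degrees depend polynomially on $d$. If one only asks for equivalence over a dense open set, as Maaz and Strzebo\'nski do, the degree in the new variable is at most $d$ (Corollary \ref{cor:generic}). Corollary \ref{cor:semialg} extends the existence statement to all semialgebraic functions, including algebraic functions that cannot be written with radicals.

Theorem \ref{thm:lower} shows that our number of inequalities is optimal. It also shows that child problems are unavoidable as long as the new variable is the value of the expression. Theorems \ref{thm:compact} and \ref{thm:two} settle the number of new variables for compact reformulations: it is one, and it rises to two for $n\geq2$ if bijectivity is required as well.

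\section{Defining System of an Algebraic Program}

We work with a system of equations for all the radicals at once, in place of a defining polynomial for each expression.

\begin{definition}
A \emph{triangular system} is a list $T=(T_1,\dots,T_k)$ in which $T_i\in\R[x,y_1,\dots,y_i]$ is monic of degree $r_i\geq1$ in $y_i$. Its \emph{degree} is $d=r_1\cdots r_k$. For $B\in\R[x,y]$, we put
\[
Y(T,B)=\{(x,y)\in\R^{n+k} \mid T(x,y)=0,\ B(x,y)\neq0\}.
\]
\end{definition}

The next lemma is the standard reformulation, arranged so that the equations are monic and there is a common denominator.

\begin{lemma}\label{lem:system}
For every program \eqref{eq:program} there are a triangular system $T$ of degree $d$ and polynomials $B,h_0,\dots,h_m$, all with rational coefficients, with the following property. The set
\[
K=\{(x,y)\in Y(T,B)\mid y_i\geq0 \text{ whenever $r_i$ is even}\}
\]
projects bijectively onto the set where $f,g_1,\dots,g_m$ are all defined, and on $K$ we have $f=h_0/B$ and $g_l=h_l/B$.
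\end{lemma}

\begin{proof}
List the distinct subexpressions, inner ones first, and attach to each a pair of polynomials, to be read as numerator and denominator. A polynomial $a$ gets $(a,1)$. If two subexpressions have the pairs $(a,b)$ and $(a',b')$, their sum or difference gets $(ab'\pm a'b,bb')$, their product gets $(aa',bb')$, and their quotient gets $(ab',ba')$. If the argument of the $i$-th radical has the pair $(a,b)$, put
\[
T_i=y_i^{r_i}-ab^{2r_i-1},
\]
and give the radical the pair $(y_i,b^2)$. For $b\neq0$, the equation $T_i=0$ says that $(y_i/b^2)^{r_i}=a/b$.

Fix $x$. By induction along the list, the subexpressions in an initial segment are all defined at $x$ if and only if the variables $y_i$ introduced so far have real values that satisfy their equations and sign conditions and make all denominators so far nonzero. These values are then unique, and each subexpression equals the ratio of its pair. Let $B$ be the product of all the denominators. For each of $f,g_1,\dots,g_m$, with pair $(a,b)$, let the corresponding $h_l$ be $a\cdot(B/b)$.
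\end{proof}

For any triangular system, $\R[x,y]/(T)$ is a free $\R[x]$-module. A basis consists of the $d$ monomials $y^\alpha$ with $0\leq\alpha_i<r_i$. For $h\in\R[x,y]$, let $\Tr(h)\in\R[x]$ be the trace of multiplication by $h$.

To keep track of degrees, give each $x_i$ weight $1$. Recursively, give $y_i$ the least weight $w_i\geq1$ for which no monomial of $T_i$ has weight above $r_iw_i$. We write $\wdeg$ for the weighted degree, and put $w=\max(1,w_1,\dots,w_k)$.

\begin{lemma}\label{lem:trace}
For each $x\in\R^n$, the solutions $y\in\C^k$ of $T(x,y)=0$ have positive integer multiplicities $\mu(y)$, with sum $d$, such that for all $h$
\[
\Tr(h)(x)=\sum_{y}\mu(y)\,h(x,y).
\]
Moreover, $\deg\Tr(h)\leq\wdeg h$.
\end{lemma}

\begin{proof}
The monomials $y^\alpha$ remain a basis when $x$ is specialized, so the trace commutes with specialization. The formula is then Stickelberger's theorem \citep[Chapter 4]{bpr2006}. Replacing $y_i^{r_i}$ by $y_i^{r_i}-T_i$ never raises the weighted degree. Hence the coefficient of $y^\alpha$ in the reduced form of $hy^\alpha$ has degree at most $\wdeg h$. The trace is the sum of these coefficients.
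\end{proof}

\section{Isolating All Radicals with One Variable}

Fix a triangular system $T$ and a polynomial $B$. We will parametrize $Y(T,B)$ by a real algebraic set in $\R^{n+1}$, leaving $x$ unchanged.

List the pairs of integers $(s,c)$ with $1\leq s\leq d$ and $0\leq c\leq ks(s+1)/2$ as $(s_1,c_1),\dots,(s_J,c_J)$, in such a way that $s_1\geq s_2\geq\dots\geq s_J$. Their number is
\[
J=d+\frac{k\,d(d+1)(d+2)}{6}\leq(k+1)d^3 .
\]
For each $j$ and each polynomial $h$, define
\begin{gather*}
\theta_j=1+c_jy_1+c_j^2y_2+\dots+c_j^ky_k,\\
H_j=\big(\Tr(B^2\theta_j^{a+b})\big)_{1\leq a,b\leq s_j},\qquad
\Delta_j=\det H_j,\qquad
v_j[h]=\big(\Tr(hB\theta_j^{a})\big)_{1\leq a\leq s_j}.
\end{gather*}
With $\adj$ denoting the adjugate matrix, put
\begin{equation}\label{eq:L}
L_j[h]=\sum_{a=1}^{s_j}\big(\adj(H_j)\,v_j[h]\big)_a\,\Delta_j^{2a-1}\,t^a\ \in\R[x,t].
\end{equation}
Every term of $L_j[h]$ is divisible by $\Delta_j t$. Finally, for $x\in\R^n$, let
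\[
Z_x=\{y\in\C^k\mid T(x,y)=0,\ B(x,y)\neq0\}.
\]

\begin{lemma}\label{lem:first}
Let $x\in\R^n$. Then $Z_x$ is empty if and only if $\Delta_j(x)=0$ for all $j$. If $j$ is the first index with $\Delta_j(x)\neq0$, then $s_j=|Z_x|$, the numbers $t_y=\theta_j(y)/\Delta_j(x)^2$ for $y\in Z_x$ are distinct, and
\[
L_j[h](x,t_y)=\frac{h(x,y)}{B(x,y)}\qquad\text{for all $y\in Z_x$ and all $h$.}
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:trace}, solutions with $B(x,y)=0$ contribute nothing to $H_j(x)$ or $v_j[h](x)$. So if $Z_x$ is empty, every $H_j(x)$ is zero.

Suppose that $s=|Z_x|\geq1$. Let $V_j$ be the $s_j\times s$ matrix with entries $\theta_j(y)^a$, for $1\leq a\leq s_j$ and $y\in Z_x$. Let $W$ be the invertible diagonal matrix with entries $\mu(y)B(x,y)^2$, and let $\phi$ be the vector with entries $h(x,y)/B(x,y)$. Lemma \ref{lem:trace} gives
\[
H_j(x)=V_jWV_j^{\top},\qquad v_j[h](x)=V_jW\phi .
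\]
If $s_j>s$, then $H_j(x)$ has rank at most $s$, so $\Delta_j(x)=0$. If $s_j=s$, then $\Delta_j(x)\neq0$ exactly when $V_j$ is invertible. By the Vandermonde formula, this means that $\theta_j$ takes distinct nonzero values on $Z_x$.

Regard $\theta(y)=1+cy_1+\dots+c^ky_k$ as a polynomial in $c$. The $s$ polynomials $\theta(y)$ and their $s(s-1)/2$ pairwise differences are nonzero and have degree at most $k$. Together they have at most $ks(s+1)/2$ roots, so some pair $(s,c)$ in our list avoids them all. Because the $s_j$ are non-increasing, the first index $j$ with $\Delta_j(x)\neq0$ exists, has $s_j=s$, and has $V_j$ invertible.

For this index, let $\lambda=H_j(x)^{-1}v_j[h](x)$. Then $V_j^\top\lambda=\phi$, that is, $\sum_a\lambda_a\theta_j(y)^a=h(x,y)/B(x,y)$ for $y\in Z_x$. By \eqref{eq:L}, we have $L_j[h](x,t)=\sum_a\lambda_a(\Delta_j(x)^2t)^a$, and the claim follows.
\end{proof}

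The index in Lemma \ref{lem:first} depends on $x$. The following polynomials select it without any case distinction. Put $F_j=1-L_j[B]$, $G_0=1$ and $G_j=F_1\cdots F_j$, and define
\begin{equation}\label{eq:glue}
E=G_J^2+\sum_{j=1}^J\Delta_j^2G_j^2,\qquad
\Lambda[h]=\sum_{j=1}^JG_{j-1}L_j[h].
\end{equation}
Algorithm \ref{algo:one} summarizes the construction. It produces rational coefficients from rational input.

\begin{algorithm}
\caption{Encode a Triangular System by One Variable}\label{algo:one}
\KwIn{A triangular system $T$ of degree $d$, and polynomials $B,h$ in $x,y$.}
\KwOut{The polynomials $E$ and $\Lambda[h]$ in $x,t$.}
\BlankLine
$G\gets1$, $E\gets0$, $\Lambda\gets0$\;
\For{$j=1$ \KwTo $J$}{
Compute $H_j$, $\Delta_j$, $L_j[h]$ and $L_j[B]$\;
$\Lambda\gets\Lambda+G\cdot L_j[h]$\;
$G\gets G\cdot(1-L_j[B])$\;
$E\gets E+\Delta_j^2G^2$\;
}
\KwRet{$E+G^2$ and $\Lambda$}
\end{algorithm}

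\begin{theorem}\label{thm:encoding}
Let $X=\{(x,t)\in\R^{n+1}\mid E(x,t)=0\}$. The polynomial map
\[
\Phi(x,t)=\big(x,\ \Lambda[By_1](x,t),\ \dots,\ \Lambda[By_k](x,t)\big)
\]
is a bijection from $X$ onto $Y(T,B)$. For every $h\in\R[x,y]$, we have $\Lambda[h]=(h/B)\circ\Phi$ on $X$.
\end{theorem}

\begin{proof}
Fix $x\in\R^n$. Whenever $\Delta_i(x)=0$, we have $L_i[h](x,\cdot)\equiv0$ for all $h$, and hence $F_i(x,\cdot)\equiv1$. If $Z_x$ is empty, this holds for all $i$. Then $E(x,\cdot)\equiv1$, and neither $X$ nor $Y(T,B)$ has a point over $x$.

Otherwise, let $j$ be the first index with $\Delta_j(x)\neq0$. Over $x$ we have $G_{j-1}=1$ and $G_j=F_j$, and $F_j$ divides $G_i$ for every $i\geq j$. The terms of the sum in $E$ with index below $j$ vanish. So for real $t$,
\[
E(x,t)=0\iff F_j(x,t)=0 .
\]
By Lemma \ref{lem:first} with $h=B$, the polynomial $F_j(x,\cdot)$ vanishes at the $s_j$ distinct numbers $t_y$, $y\in Z_x$. It has degree at most $s_j$ and constant term $1$, so it has no other complex roots.

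Now evaluate $\Lambda[h]$ at $(x,t_y)$. A term with index $i<j$ vanishes because $L_i[h]$ does, and a term with $i>j$ vanishes because $G_{i-1}$ does. Therefore
\[
\Lambda[h](x,t_y)=L_j[h](x,t_y)=h(x,y)/B(x,y).
\]
In particular, $\Phi(x,t_y)=(x,y)$. If $y$ is real then so is $t_y$, by its definition. If $t_y$ is real then so is $y$, because $\Phi$ has real coefficients. Thus $\Phi$ is a bijection between the real points over $x$.
\end{proof}

\begin{remark}
The variable $t$ may be unbounded over a bounded set of $x$, and no construction with the properties in Theorem \ref{thm:encoding} can avoid this. Suppose that $\sqrt{x_1}=U(x,\tau(x))$ and $\sqrt{x_2}=V(x,\tau(x))$ on the quadrant, for polynomials $U,V$ and a function $\tau$ that is bounded near the origin. Two univariate polynomials are algebraically dependent, so $Q(U(0,t),V(0,t))\equiv0$ for some nonzero polynomial $Q$. Take $x=(\rho^2a^2,\rho^2b^2)$ with $a,b\geq0$, and let $\rho\to0^+$. Then $Q(\rho a+O(\rho^2),\rho b+O(\rho^2))=0$. Hence the lowest nonzero homogeneous part of $Q$ vanishes at every $(a,b)$ in the quadrant, which is impossible.
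\end{remark}

It remains to bound the size of the output.

\begin{theorem}\label{thm:size}
Let $\beta=\wdeg B$, $\delta=2d\beta+d(d+1)w$ and $\eta=\beta+2d\delta+d$. Then
\[
\deg E\leq2J\eta+2\delta,\qquad\deg\Lambda[h]\leq J\eta+\wdeg h,
\]
where $J\eta=O\big((k+1)d^5(\beta+dw)\big)$ with an absolute constant. Suppose that $B$, $h$ and the coefficients of each $T_i$ with respect to $y_i$ are given by a division-free arithmetic circuit of size $M$. Then such a circuit for $E$ and $\Lambda[h]$ can be constructed in time polynomial in $M$, $k$ and $d$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:trace}, the $(a,b)$ entry of $H_j$ has degree at most $2\beta+(a+b)w$. Hence $\deg\Delta_j\leq\delta$. By Cramer's rule, $(\adj(H_j)v_j[h])_a$ is the determinant of $H_j$ with column $a$ replaced by $v_j[h]$. The replacement raises the degree bounds in that column by at most $\wdeg h$. So $\deg L_j[h]\leq\wdeg h+2d\delta+d$, and $\deg F_j\leq\eta$. The degree bounds now follow from \eqref{eq:glue}.

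We compute multiplication matrices modulo $T_1,\dots,T_i$ by induction on $i$. The matrices of $y_1,\dots,y_{i-1}$ are block diagonal, with copies of the previous matrices as blocks. The matrix of $y_i$ is a block companion matrix, whose blocks are obtained by evaluating the coefficients of $T_i$ at the previous matrices. Running the given circuit on the final $d\times d$ matrices, and taking products, yields all the required traces. Determinants have division-free circuits of polynomial size, constructible in polynomial time \citep{berkowitz1984}. Finally, Algorithm \ref{algo:one} has $J\leq(k+1)d^3$ iterations.
\end{proof}

For a program without divisions or nested radicals, $\beta=0$ and $w$ is at most the largest degree of a radicand (or $1$ if all are constant). In all cases the degree bounds are independent of $n$.

\section{Reformulating an Algebraic Program}

Every radical is now recovered from $(x,t)$ by a polynomial. We can therefore choose the right branches by the signs of the radicals themselves, and these signs are the same over the whole domain.

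\begin{theorem}\label{thm:main}
Every algebraic program \eqref{eq:program} has a bijective reformulation with one new variable. With $T,B,h_0,\dots,h_m$ as in Lemma \ref{lem:system}, it is
\begin{equation}\label{eq:reformulation}
\begin{aligned}
\min\ \Lambda[h_0](x,t)\qquad\text{s.t.}\qquad
&E(x,t)=0,\\
&\Lambda[By_i](x,t)\geq0&&\text{for each $i$ with $r_i$ even},\\
&\Lambda[h_l](x,t)\bowtie_l0&&\text{for } l=1,\dots,m.
\end{aligned}
\end{equation}
These polynomials have rational coefficients and satisfy the degree bounds of Theorem \ref{thm:size}. An arithmetic circuit for them can be constructed in time polynomial in $d$ and the size of \eqref{eq:program}.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:encoding}, $\Phi$ maps the solutions of the first two lines bijectively onto the set $K$ of Lemma \ref{lem:system}, and it preserves $x$. So there is exactly one such solution over each point where all the expressions are defined, and none elsewhere. At this solution $\Lambda[h_0]=f(x)$ and $\Lambda[h_l]=g_l(x)$. The proof of Lemma \ref{lem:system} gives a circuit for $T,B,h_0,\dots,h_m$ in time polynomial in $d$ and the size of the program, and Theorem \ref{thm:size} applies to it.
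\end{proof}

One variable cannot be improved to none, since $\sqrt x$ is not a polynomial. When a proper algebraic set may be discarded, a single term of \eqref{eq:glue} is enough.

\begin{corollary}\label{cor:generic}
Suppose that $D$ is nonempty. Let $j$ be the first index for which $\Delta_j$ is not the zero polynomial, and let $A=\{x\mid\Delta_j(x)\neq0\}$. Replacing $E$ by $F_j$ and $\Lambda$ by $L_j$ in \eqref{eq:reformulation} gives a bijective reformulation of $(A\cap D,f)$ in which every polynomial has degree at most $d$ in $t$. If $D$ lies in the closure of its interior, the optimal value is that of \eqref{eq:program}.
\end{corollary}

\begin{proof}
The index exists by Lemma \ref{lem:first}. Over a point of $A$, it is the index used in the proof of Theorem \ref{thm:encoding}, where we saw that $E=0$ is equivalent to $F_j=0$ and implies $\Lambda[h]=L_j[h]$. Over other points $F_j=1$. For the last claim, $A\cap D$ is dense in $D$ and $f$ is continuous on $D$.
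\end{proof}

\subsection{Semialgebraic Programs}

Theorem \ref{thm:encoding} holds for every triangular system, so radicals are not essential.

\begin{corollary}\label{cor:semialg}
Let $f_1,\dots,f_q$ be semialgebraic functions, not necessarily continuous, on a semialgebraic set $D\subset\R^n$. There are a basic set $S\subset\R^{n+1}$ projecting bijectively onto $D$ and polynomials $P_1,\dots,P_q$ with $P_i(x,t)=f_i(x)$ on $S$. Alternatively, $S$ can be taken to be a real algebraic set that projects onto $D$ with finite fibers.
\end{corollary}

\begin{proof}
We may assume that $D$ is nonempty, and we start with one function. Its graph is a disjoint union of nonempty sets $\Gamma_1,\dots,\Gamma_N$, each obtained by fixing the signs of all members of a finite family in $\R[x,z]$. We may assume that the family contains the $z$-coefficients of its members.

Since $\Gamma_\nu$ contains no vertical segment, some member vanishes on $\Gamma_\nu$ while one of its coefficients does not. Delete its terms whose coefficients vanish on $\Gamma_\nu$. The result $p_\nu$ vanishes on $\Gamma_\nu$, has degree $e\geq1$ in $z$, and has a leading coefficient $b_\nu(x)$ with no zero on $\Gamma_\nu$. The polynomial $\tilde p_\nu(x,y_2)=b_\nu^{e-1}p_\nu(x,y_2/b_\nu)$ is monic in $y_2$. After multiplying by powers of $y_2$, we may assume that all the $\tilde p_\nu$ have the same degree.

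Let $\ell_1,\dots,\ell_N$ be the Lagrange polynomials in $y_1$ for the nodes $1,\dots,N$, and put
\[
T_1=\prod_{\nu=1}^N(y_1-\nu),\qquad T_2=\sum_\nu\ell_\nu\,\tilde p_\nu,\qquad B=\sum_\nu\ell_\nu\,b_\nu .
\]
The system is triangular because $\sum_\nu\ell_\nu=1$. On $Y(T,B)$, put $z=y_2/B$. For each condition $g=0$ in the description of $\Gamma_\nu$, impose $\ell_\nu g=0$. For each condition $\pm g>0$, impose $\pm\ell_\nu g+1-\ell_\nu>0$. The solutions are the points $(x,\nu,b_\nu(x)z)$ with $(x,z)\in\Gamma_\nu$, and they project bijectively onto $D$.

For several functions, join their systems, in disjoint sets of $y$-variables, and multiply their polynomials $B$. The functions and the imposed conditions are polynomials in $x$, $y$ and $1/B$. By Theorem \ref{thm:encoding} they become polynomials in $(x,t)$ on $X$, which proves the first claim.

For the second, first multiply each inequality by an even power of $B$ to bring it to the form $a(x,y)>0$. Then replace it by a new variable $y'$, a new member $y'^2-a$ of $T$, and a new factor $y'$ of $B$. Only equations remain, and Theorem \ref{thm:encoding} gives an algebraic set.
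\end{proof}

The second claim strengthens Motzkin's theorem: the variable that removes the inequalities can at the same time make any finite set of semialgebraic functions polynomial.

\subsection{Lower Bounds on Child Problems and Inequalities}

We use the following elementary form of a fan. For $\varepsilon\in\{\pm1\}^n$, write $\varepsilon^\alpha=\prod_i\varepsilon_i^{\alpha_i}$.

\begin{lemma}\label{lem:fan}
Given finitely many nonzero polynomials in $\R[x]$, there are points $a_\varepsilon\in\R^n$, for $\varepsilon\in\{\pm1\}^n$, whose coordinates have the signs $\varepsilon$ and which have the following property. For each given polynomial $g$, there are $\alpha$ and $\sigma\in\{\pm1\}$ with $\sign g(a_\varepsilon)=\sigma\varepsilon^\alpha$ for all $\varepsilon$.
\end{lemma}

\begin{proof}
Let $N\geq 2$ exceed all the degrees, and take $a_\varepsilon=(\varepsilon_1\rho,\varepsilon_2\rho^N,\dots,\varepsilon_n\rho^{N^{n-1}})$. Distinct monomials of $g$ give distinct powers of $\rho$. For small $\rho>0$, the lowest power determines the sign.
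\end{proof}

Maxima and minima are radical expressions, since $|a-b|=\sqrt{(a-b)^2}$.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item Let $n=2q$ and $f=\sum_{i=1}^q\max(0,\min(x_{2i-1},x_{2i}))$. Suppose that a union of $M$ basic subsets of $\R^{n+1}$ agrees with the graph $z=f(x)$ over the complement of a proper algebraic subset of $\R^n$. Then $M\geq(3/2)^q$.
\item Every bijective reformulation of $\min\,(\sqrt{x_1}+\dots+\sqrt{x_n})$ with one new variable has at least $n$ inequalities. The reformulation \eqref{eq:reformulation} has exactly $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Set $z=0$ in all the defining polynomials. Apply Lemma \ref{lem:fan} to those that remain nonzero, together with a nonzero polynomial that vanishes on the exceptional set. For each of the $M$ sets, the vectors $\varepsilon$ such that $(a_\varepsilon,0)$ lies in it form either the empty set or a coset of a subgroup of $\{\pm1\}^n$. The union of these cosets consists of the $3^q$ vectors with $f(a_\varepsilon)=0$, namely those in which no pair $(\varepsilon_{2i-1},\varepsilon_{2i})$ equals $(1,1)$. The projection of one of the cosets to such a pair is a coset in $\{\pm1\}^2$ that misses $(1,1)$, so it has at most two elements. Each coset thus has at most $2^q$ elements, and $2^qM\geq3^q$.

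(2) Let $S$ be the feasible set of the reformulation, with inequalities $\psi_i\geq0$ or $\psi_i>0$ for $i=1,\dots,N$. As $S$ has empty interior, some nonzero polynomial vanishes on it. Adding this equation and summing squares, we may assume that there is exactly one equation $Q=0$, with $Q$ nonzero. Below, $x$ is taken outside a suitable proper algebraic set.

The roots of $Q(x,\cdot)$ are the disjoint union of the roots of $p(x,\cdot)$, where $p$ runs over the distinct irreducible factors of $Q$ that involve $t$. If $p$ does not divide $\psi_i$, then $p(x,\cdot)$ and $\psi_i(x,\cdot)$ have no common root. Discard $p$ if it divides the polynomial of a strict inequality. For the other factors, put $\psi_{i,p}=1$ if $p$ divides $\psi_i$, and $\psi_{i,p}=\psi_i$ otherwise. Since $S$ has one point over each $x\in D$ and none elsewhere,
\[
2^N\,\mathbf 1_D(x)=\sum_p\ \sum_{t\in\R:\,p(x,t)=0}\ \prod_{i=1}^N\big(1+\sign\psi_{i,p}(x,t)\big).
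\]
Expanding the product gives sums of the form $\sum_t\sign\psi(x,t)$. By Hermite's theorem \citep[Chapter 4]{bpr2006}, such a sum is the signature of the quadratic form $u\mapsto\Tr(\psi u^2)$ on $\R[t]/(p(x,\cdot))$. The matrix of this form has entries in $\R(x)$. Diagonalizing it over $\R(x)$ and clearing denominators by squares, we get
\[
2^N\,\mathbf 1_D(x)=\sum_\gamma\sign\gamma(x)
\]
for a finite list of nonzero polynomials $\gamma$.

Apply Lemma \ref{lem:fan} to these and to a nonzero polynomial that vanishes on the excluded set, and sum the identity over the points $a_\varepsilon$. Since $D$ is the non-negative orthant, the left side sums to $2^N$. Each $\gamma$ contributes $0$ or $\pm2^n$. So $2^n$ divides $2^N$.
\end{proof}

\subsection{Compact Programs}

The usual convergence guarantee for sum-of-squares relaxations needs a compact feasible set, which Theorem \ref{thm:main} may not provide. A different construction keeps compactness. It applies to every algebraic program with compact feasible set. Part (3) below is a case of the known fact that closed semialgebraic subsets of curves are basic (see \citealp{abr1996}); we include a proof for completeness.

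\begin{theorem}\label{thm:compact}
Let $f$ be a continuous semialgebraic function on a nonempty compact semialgebraic set $D\subset\R^n$. Then $(D,f)$ has the following reformulations, none of which uses strict inequalities:
\begin{enumerate}
\item a compact reformulation with one new variable and finite fibers;
\item a compact bijective reformulation with two new variables;
\item if $n=1$, a compact bijective reformulation with one new variable.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale $f$ so that $|f|\leq1/2$, and let $\Gamma$ be its graph, which is compact. By the finiteness theorem \citep[Theorem 2.7.2]{bcr1998}, a closed semialgebraic set is a finite union of sets defined by conjunctions of non-strict inequalities. Let $q_1,\dots,q_e\in\R[x,z]$ be all the polynomials in such a description of $\Gamma$. Split each piece according to $q_i\geq0$ or $q_i\leq0$, for every $q_i$ that it does not involve. This gives
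\[
\Gamma=C_1\cup\dots\cup C_N,\qquad C_\nu=\{(x,z)\mid\sigma_{\nu i}\,q_i(x,z)\geq0\text{ for }i=1,\dots,e\},
\]
with signs $\sigma_{\nu i}\in\{\pm1\}$.

(1) Let $P(t)$ be the Chebyshev polynomial of degree $N$, so that $P(\cos\vartheta)=\cos N\vartheta$. The set where $|P|\leq1/2$ is a union of $N$ disjoint compact intervals $I_1,\dots,I_N$, and $P$ maps each of them homeomorphically onto $[-1/2,1/2]$. For each $i$, choose a polynomial $\chi_i(t)$ that has the sign $\sigma_{\nu i}$ throughout $I_\nu$, for every $\nu$. It suffices to put a simple root in each gap across which the sign has to change. Define $S$ by
\[
1-4P(t)^2\geq0,\qquad\chi_i(t)\,q_i(x,P(t))\geq0\quad(i=1,\dots,e).
\]
The map $(x,t)\mapsto(x,P(t))$ is a homeomorphism from $S\cap(\R^n\times I_\nu)$ onto $C_\nu$. So $S$ is compact, it projects onto $D$ with at most $N$ points in each fiber, and $P=f$ on $S$.

(2) Take the objective $z$, and define $S$ in the variables $(x,z,u)$ by
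\[
\prod_{\nu=1}^N\Big(u-\sum_i\sigma_{\nu i}q_i\Big)=0,\qquad u\geq\sum_i\sigma_iq_i\quad\text{for all }\sigma\in\{\pm1\}^e .
\]
The inequalities say that $u\geq\sum_i|q_i|$. Given this, the $\nu$-th factor vanishes exactly when $u=\sum_i|q_i|$ and $(x,z)\in C_\nu$. Hence $S$ is the graph of $\sum_i|q_i|$ over $\Gamma$.

(3) We show that $\Gamma$ itself is defined by an equation and non-strict inequalities. Take a nonzero polynomial that vanishes on $\Gamma$, and divide it by the greatest common divisor of its $z$-coefficients. Then multiply by $z-f(a)$ for each of the finitely many points $(a,f(a))$ that were lost. The result $p$ vanishes on $\Gamma$ and on no vertical line. Let $Z$ be the part of $\{p=0\}$ in a compact box whose interior contains $\Gamma$. By compactness, it is enough to find for each point of $Z$ a neighborhood and finitely many polynomials, non-negative on $\Gamma$, such that at each point of $Z\setminus\Gamma$ in the neighborhood one of them is negative. For a point outside $\Gamma$, we remove a small disk.

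For a point of $\Gamma$, translate it to the origin. Nearby, $Z$ consists of the origin and finitely many half-branches $z=\zeta(x)$, each contained in $\Gamma$ or disjoint from it. Consider one that is disjoint from $\Gamma$, say over $x>0$. We first find a polynomial $g$ that is negative on this half-branch and non-negative on $\Gamma$, for small $|x|$.

If $D$ contains no small $x>0$, take $g=-x$. Otherwise $f(x)$ and $\zeta(x)$ are distinct roots of $p(x,\cdot)$ for all small $x>0$. By Thom's lemma, distinct real roots differ in the sign of some derivative \citep{coste1988}. So for small $x>0$, some $g_0=\pm\partial_z^ip$ has constant signs along $f$ and $\zeta$, the sign along $f$ being the larger. If the sign along $\zeta$ is zero, subtract a high power of $x$ from $g_0$. Now $g_0\geq0$ along $f$ and $g_0<0$ along $\zeta$. If $\Gamma$ has points over small $x<0$, then $g_0$ has constant sign on them. Hence one of $xg_0$ and $x^2g_0$ serves as $g$.

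Finally, choose $M$ with $x^{2M}=o(|g(x,\zeta(x))|)$ as $x\to0^+$. For a large constant $C$, the polynomial $g+Cx^{2M}$ is non-negative on all of $\Gamma$, and it is still negative on the half-branch near the origin.
\end{proof}

The sum-of-squares hierarchy converges to the optimal value of any polynomial program given by non-strict inequalities, one of which is a ball constraint \citep{putinar1993,lasserre2001}. A redundant ball constraint can be added in part (1). So every algebraic program with a nonempty compact feasible set has a convergent hierarchy in $n+1$ variables, however many radicals it contains.

\subsection{Example: A Cube Root on Three Quadrants}

Consider the program
\begin{equation}\label{eq:example}
\min\sqrt[3]{x_2}\qquad\text{s.t.}\qquad x_1+x_2-\sqrt{(x_1-x_2)^2}\leq0,\quad x_1^2\leq1,\quad x_2^2\leq1 .
\end{equation}
Its feasible set is $D=\{x\in[-1,1]^2\mid x_1\leq0\text{ or }x_2\leq0\}$. With the rescaled Chebyshev polynomial $P=t^3-3t$, a compact reformulation is to minimize $P$ subject to
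\[
x_2=P^3,\qquad P^2\leq1,\qquad x_1^2\leq1,\qquad(t-1)x_1\geq0,\qquad(t+1)x_2\leq0 .
\]
The set $P^2\leq1$ consists of three intervals, separated by $t=\pm1$, and each carries one quadrant. Points shared by two quadrants are covered more than once. We now show that some such repetition is unavoidable, so that Theorem \ref{thm:compact}(2) is sharp.

\begin{theorem}\label{thm:two}
The program \eqref{eq:example} has no reformulation with one new variable that is both compact and bijective. The same holds for every $n>2$ after adding the constraints $x_i^2\leq1$ for $i=3,\dots,n$.
\end{theorem}

\begin{proof}
The case $n>2$ reduces to $n=2$ by setting $x_3=\dots=x_n=0$. Suppose that $(S,P)$ is a compact bijective reformulation. Then $S$ is the graph of a continuous function $\tau$ on $D$. The map $(\xi,u)\mapsto(\xi,u^3)$ preserves $D$, so $\sigma(\xi,u)=\tau(\xi,u^3)$ is continuous on $D$ and satisfies
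\[
P\big(\xi,u^3,\sigma(\xi,u)\big)=u .
\]

Let $t_0=\sigma(0,0)$. At $(\xi,u,t)=(0,0,t_0)$, the function $u-P(\xi,u^3,t)$ vanishes and has $u$-derivative $1$. By the analytic implicit function theorem, its zeros near that point form a graph $u=\varphi(\xi,t)$, with $\varphi$ analytic on an open rectangle $R$ around $(0,t_0)$. Put
\[
\Omega=\{(\xi,t)\in R\mid(\xi,\varphi(\xi,t)^3,t)\in S\}.
\]
By continuity there is $\kappa\in(0,1)$ such that, for $(\xi,u)\in D$ with $|\xi|,|u|\leq\kappa$, the point $(\xi,\sigma(\xi,u))$ lies in $R$ and $\varphi(\xi,\sigma(\xi,u))=u$. This point then lies in $\Omega$. It also follows that $\sigma(0,\cdot)$ is injective on $[-\kappa,\kappa]$.

Choose compact intervals of positive length: $I_-$ strictly between $\sigma(0,-\kappa)$ and $\sigma(0,-\kappa/2)$, and $I_+$ strictly between $\sigma(0,\kappa/2)$ and $\sigma(0,\kappa)$. The segment $\{\xi\}\times[-\kappa,-\kappa/2]$ lies in $D$ for small $\xi$ of either sign, and $\{\xi\}\times[\kappa/2,\kappa]$ lies in $D$ for small $\xi\leq0$. The intermediate value theorem for $\sigma$ on these segments gives $\epsilon>0$ such that
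\begin{equation}\label{eq:strips}
(-\epsilon,\epsilon)\times I_-\subset\Omega,\qquad(-\epsilon,0]\times I_+\subset\Omega,\qquad\varphi(0,t)>0\ \text{ for }t\in I_+ .
\end{equation}

Since $S$ is basic, $\Omega$ is defined in $R$ by finitely many conditions $\psi=0$, $\psi\geq0$ or $\psi>0$, with $\psi$ analytic. Conditions with $\psi\equiv0$ hold everywhere, as $\Omega$ is nonempty, and we drop them. This removes all the equations, because $\Omega$ has interior points. Write each remaining function as $\psi=\xi^e\tilde\psi$, where $\tilde\psi$ is analytic and $\tilde\psi(0,\cdot)\not\equiv0$. Each $\tilde\psi(0,\cdot)$ has only finitely many zeros in $I_-\cup I_+$. By the first inclusion in \eqref{eq:strips}, every exponent $e$ is even.

Choose $t\in I_+$ at which no $\tilde\psi(0,\cdot)$ vanishes. By the second inclusion, every $\tilde\psi(0,t)$ is positive. Hence, for small $\xi>0$, every $\psi(\xi,t)$ is positive and $(\xi,t)\in\Omega$. Then $(\xi,\varphi(\xi,t)^3)$ belongs to $D$. But both of its coordinates are positive for small $\xi>0$, by \eqref{eq:strips}, and this is a contradiction.
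\end{proof}

\section{Discussion and Conclusion}

We have determined how many new variables are needed, in the worst case, to make an algebraic program polynomial. One variable suffices for the whole program, with a bijection between the feasible sets. For compact programs one variable also suffices to preserve compactness. Having both properties takes one variable when $n=1$ and two when $n\geq2$. The child problems and the exceptional set in the method of \citet{maaz2025} disappear once the new variable is allowed to differ from the value of the expression.

These results are structural, and we make no claim of a speedup in practice. The degree bound in Theorem \ref{thm:size} is a large polynomial in $d$, and $d$ is itself exponential in the number of radicals. The bound on running time refers to circuits, and the expanded polynomials may have many more terms. The compact reformulations start from a quantifier-free description of the graph, and we have not bounded their degrees polynomially in $d$. Two questions remain open here: the least possible degree in Theorem \ref{thm:main}, and whether a compact reformulation with one new variable can satisfy a comparable degree bound.

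\end{document}
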